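\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Pay}{\mathrm{Pay}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\veps}{\varepsilon}

\title{The Price of Private Stakes: Asymptotically Optimal\\
Mechanisms for Self-interested Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who knows what an expert stands to gain from each decision can cancel that interest with a compensation rule. We ask what it should do when the expert's stake is private, as well as her forecast. We allow any finite number of outcomes, decisions and risk-neutral experts. Forecasts are conditionally independent and have continuous densities on convex supports. Stakes are bounded and independent across experts given the forecasts, and each may depend smoothly on its holder's forecast. All distributions are known. We minimize expected decision loss plus expected payment over all randomized, ex post truthful mechanisms with nonnegative payments (expected or realized). As the scale $\delta$ of the stakes tends to zero, the minimum is $(K+o(1))\delta^{2/3}$. We identify $K$ exactly, as a sum over experts of averaged convex programs in which the stakes appear only through their variances. A deterministic weighted VCG mechanism, with weights that vary with the forecasts, comes arbitrarily close to $K$. For one expert whose stake is independent of her forecast, so does a piecewise linear compensation rule. We give $K$ in closed form for two outcomes, and for two decisions under limited liability. Finally, suppose that only the result of the chosen decision is observed and that payments are nonnegative and small. Then a flat profit share, adjusted for the mean stake, is asymptotically optimal for one expert with an independent stake and full-support beliefs.
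\end{abstract}

\section{Introduction}

The people best placed to forecast the consequences of a decision often care which decision is made. A transit planner who estimates demand for a new line may live beside the proposed route, or may hope to manage the project. Boutilier~\cite{boutilier} showed how to elicit forecasts from such an expert when her utility is known: pay a proper score, and subtract the benefit she draws from the decision that her report induces. He also bounded the damage done when her utility is only known approximately.

His paper leaves the design problem open. Steeper scores deter manipulation but cost more, so which score should be used? Should the decision maker randomize? Should it ask the expert for her utility along with her forecast? And what should it do with several experts? These are all parts of one screening problem, in which each expert's type is a probability vector together with a matrix of utilities. We solve that problem to leading order when the experts' stakes are small relative to the decision maker's.

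The closest work is by Cowgill~\cite{cowgill}, who studies one expert, two outcomes and two decisions. He characterizes the best deterministic cutoff rule at any size of stake, and gives a condition under which it is also best among randomized rules. He further shows that private information costs on the order of $\delta^{2/3}$ for stakes of size $\delta$, even with randomization and with dependent types. In that setting the exponent is therefore his. Our assumptions on dependence differ from his, and we do not recover his results for fixed stakes. W\"uthrich, York and Parkes~\cite{wyp} bound the worst-case manipulation of a target decision rule under a budget, for a binary event. Lov\'en and Tarkoma~\cite{loven} design the decision rule when the score is fixed and the stake is known. Cai et al.~\cite{cai}, Monroe and Waggoner~\cite{monroe} and Bergemann et al.~\cite{bergemann} elicit preferences and predictions together, but aim at social welfare, so payments are not a cost. As far as we know, no earlier work identifies an asymptotically optimal mechanism for a paying decision maker with general outcomes and decisions, or with several experts.

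Our main result, Theorem~\ref{thm:main}, does so under the assumptions of Sec.~\ref{sec:model}. It gives the exact constant $K$ in the optimal cost $(K+o(1))\delta^{2/3}$, where the optimum is over all ex post truthful mechanisms. The solution has three features. First, costs add across experts: each is priced as though the others had no stakes. Second, the only curvature in a score that lowers the leading-order loss is a \emph{kink} across a decision boundary. A kink of size $k$ acts as a local share $k$ in the decision maker's utility, and the resulting loss is proportional to the variance of the expert's stake divided by $k^2$. This sharpens Boutilier's suggestion that convexity be concentrated near decision boundaries. Third, randomization does not improve $K$. The decision maker can maximize its own utility plus each expert's reported stake, centered at its mean and divided by her share.

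The main difficulty is the lower bound, since a mechanism may use lotteries and bets to separate what an expert believes from what she wants. We show that this cannot be done cheaply. A decision that follows her information must also follow her stake, at a rate at least the reciprocal of her share. The proof compares two types whose beliefs are slightly displaced, and integrates their incentive constraints across a decision boundary.

Sec.~\ref{sec:background} reviews scoring and compensation rules. Sec.~\ref{sec:mech} defines the model and states the theorem, which is proved in Sec.~\ref{sec:proof}. Sec.~\ref{sec:explicit} derives explicit solutions, including one for conditional forecasts. Sec.~\ref{sec:conclude} discusses what remains open.

\section{Background: Scoring and Compensation Rules}
\label{sec:background}

Let $X$ be a set of $m\ge2$ outcomes. Let $A=\{p\in\R^X:\sum_xp_x=1\}$, and let $\Delta\subset A$ be the open probability simplex. Openness and Lebesgue measure are taken relative to $A$. Let $G$ be convex on an open convex set $\Omega\subseteq A$. A vector $t\in\R^X$ \emph{supports} $G$ at $p$ if $t\cdot p=G(p)$ and $t\cdot p'\le G(p')$ for all $p'\in\Omega$. A proper scoring rule with \emph{cost function} $G$ responds to a report $p$ by paying $t_x$ in outcome $x$, where $t$ supports $G$ at $p$~\cite{savage,gneiting}.

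Suppose that the report also leads to a decision $\pi(p)$, and that the expert values decision $d$ by a vector $b_d\in\R^X$. The \emph{compensation rule} with cost function $G$ and estimate $\hat b$ pays $t-\hat b_{\pi(p)}$. It makes honesty optimal when $\hat b=b$~\cite{boutilier}.

We use three standard facts about finite convex functions on $\Omega$; see \cite[Thms.~10.9, 24.5, 25.5, 25.6]{rockafellar} and \cite[Sec.~6.3]{evans}.
\begin{itemize}
\item[(F1)] A sequence that is bounded in $L^1$ on compact sets has a subsequence converging locally uniformly to a convex function.
\item[(F2)] If $G_k\to G$ pointwise, $p_k\to p\in\Omega$, and $t_k$ supports $G_k$ at $p_k$, then $(t_k)$ is bounded and its limit points support $G$ at $p$.
\item[(F3)] $G$ is differentiable almost everywhere. Every supporting vector is a convex combination of limits of supporting vectors at points of differentiability.
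\end{itemize}
Throughout, $Q(p)=2+\|p\|_2^2$. Its supporting vector at $p$ has entries $2-\|p\|_2^2+2p_x$, which are at least $1$ when $p\in\overline\Delta$.

\section{Mechanisms for Experts with Private Stakes}
\label{sec:mech}

\subsection{Model Formulation}
\label{sec:model}

A decision maker (DM) chooses among $n\ge2$ decisions before the outcome is observed. Decision $d$ has utility vector $u_d\in\R^X$, which we may take to be nonnegative. Write $U_d(p)=u_d\cdot p$ and $U=\max_dU_d$, and let $\pi(p)$ be an optimal decision at $p$.

There are $N\ge1$ risk-neutral experts and a common prior $p^0\in\Delta$. The experts' signals are independent given the outcome. We identify the signal of expert $\ell$ with the forecast $s_\ell\in\Delta$ that it induces. The \emph{pooled forecast} given $s=(s_1,\dots,s_N)$ is $P(s)$, where
\[
P_x(s)\ \propto\ (p^0_x)^{1-N}\prod_\ell s_{\ell,x}.
\]
Expert $\ell$ has utility $\delta\, b^\ell_{d,x}$ for decision $d$ in outcome $x$. We make three assumptions throughout.
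\begin{itemize}
\item[(A1)] Each $s_\ell$ takes values in an open convex set $S_\ell\subseteq\Delta$, on which it has a bounded, continuous, positive density. If $N\ge2$, then $\overline{S_\ell}\subset\Delta$.
\item[(A2)] $b^\ell=b^\ell(s_\ell,\omega_\ell)$, where the private \emph{tastes} $\omega_\ell$ are independent of one another and of $(x,s)$. The function $b^\ell$ is measurable, and is $C^2$ in $s_\ell$. It is uniformly bounded, as are its first two derivatives.
\item[(A3)] Every decision is the unique optimum at $P(s)$ for some $s\in\prod_\ell S_\ell$.
\end{itemize}
The distribution of $\omega_\ell$ is known but arbitrary. It may have atoms, and the entries of $b^\ell$ may be correlated in any way. Define the expert's \emph{stake} $\beta^\ell\in\R^n$ and her \emph{centered stake} $\tb^\ell$ by
\[
\beta^\ell_d=b^\ell_d(s_\ell,\omega_\ell)\cdot P(s),\qquad \tb^\ell=\beta^\ell-\E[\beta^\ell\mid s].
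\]

A \emph{mechanism} measurably maps reported types $(s_\ell,\omega_\ell)_{\ell\le N}$ to a lottery $\sigma$ over decisions and vectors $t^\ell\in\R^X$. In outcome $x$, expert $\ell$ receives $\delta\,t^\ell_x$, on average over the mechanism's randomization. The mechanism is \emph{(ex post) truthful} if, at every type profile, an honest report maximizes
\[
t^\ell\cdot P(s)+\sigma\cdot\beta^\ell
\]
for each $\ell$ when the others report honestly. Here $P(s)$ and $\beta^\ell$ are evaluated at the true types. By the revelation principle, this covers the ex post equilibria of arbitrary protocols. For $N=1$ it covers every protocol to which the expert best responds.

We impose one of two payment constraints. \emph{Weak participation} requires $t^\ell\cdot P(s)\ge0$ at every profile. \emph{Limited liability} requires $t^\ell\ge0$. Results apply to both unless one is named. Following~\cite{boutilier}, \emph{strong participation} means that honest utility is at least $\max_d\beta^\ell_d$.

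Let
\[
\Loss=\E\Big[U(P)-\sum_d\sigma_dU_d(P)\Big],\qquad \Pay=\sum_\ell\E[t^\ell\cdot P].
\]
The \emph{cost} of a mechanism is $\Loss+\delta\,\Pay$. Let $\OPT(\delta)$ be the infimum of the cost over truthful mechanisms that meet the payment constraint. All limits keep the model fixed apart from $\delta$.

\subsection{The Optimal Cost}

For decisions $i<j$, put $a_{ij}=u_j-u_i$ and $H_{ij}=\{p\in A:a_{ij}\cdot p=0\}$. Let $O_{ij}\subseteq A$ be the set where $i$ and $j$ are both strictly better than every other decision. These sets are open, convex and disjoint. The \emph{decision boundary} is $D_{ij}=H_{ij}\cap O_{ij}$.

Three decisions cannot tie on a hyperplane of $A$. If they did, one of their utility vectors would be a convex combination of the other two, contrary to (A3). So the boundaries contain all ties for the optimum, apart from a set of codimension two.

Let $e_{ij}$ be the normal to $H_{ij}$ within $A$, scaled so that $a_{ij}\cdot e_{ij}=1$. We write $p=y+ze_{ij}$ with $y\in H_{ij}$, so $z=U_j(p)-U_i(p)$. We normalize Lebesgue measure $dy$ on $H_{ij}$ so that $dp=dy\,dz$. When $m=2$, $dy$ is a point mass.

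\begin{defn}
Let $G$ be convex on $\Omega$. Its \emph{kink} $k_G(y)$ at $y\in D_{ij}\cap\Omega$ is the jump in the slope of $z\mapsto G(y+ze_{ij})$ at $z=0$. If $\Omega\subseteq\Delta$, we call $G$ \emph{admissible} when $G\ge0$ (under weak participation), or when all its supporting vectors are nonnegative (under limited liability).
\end{defn}

For example, $k_U=1$. The restriction of $G$ to $D_{ij}$ is differentiable at almost every $y$, and we call such points \emph{regular}. At a regular point all supporting vectors agree on $H_{ij}$, so they form a segment
\begin{equation}
[\,t,\ t+k_G(y)\,a_{ij}\,].\label{eq:segment}
\end{equation}

Fix an expert $\ell$ and the other forecasts $q=s_{-\ell}$. The map $s_\ell\mapsto P(s_\ell,q)$ is a projective diffeomorphism of $\Delta$. It carries $S_\ell$ onto an open convex set $\Omega_q$, on which $P$ has a continuous positive conditional density $f_q$. By (A1), $f_q$ and the first two derivatives of the inverse map are bounded uniformly in $q$. Given $q$, we may therefore describe $\ell$'s forecast by $p=P(s)$. Define a finite measure on the boundaries by
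\[
d\mu_{\ell,q}(y)=\tfrac12\,\mathrm{Var}\big(\beta^\ell_j-\beta^\ell_i\mid P=y,\ s_{-\ell}=q\big)\,f_q(y)\,dy
\qquad (y\in D_{ij}\cap\Omega_q).
\]
It records how often DM is nearly indifferent, and how uncertain it then is about what the expert wants. Set
\begin{equation}
K_\ell(q)=\inf_{G\text{ admissible on }\Omega_q}\Big\{\E[G(P)\mid q]+\int\frac{d\mu_{\ell,q}}{k_G^2}\Big\},
\qquad K=\sum_\ell\E\,K_\ell(s_{-\ell}).\label{eq:K}
\end{equation}
The program is convex, because $k_G$ is linear in $G$. Taking $G=U$ shows that $K$ is finite. On a compact subset of $\Omega_q$, the kinks of a nonnegative convex $G$ are at most a constant times $\E[G\mid q]$. Hence $K_\ell(q)>0$ exactly when $\mu_{\ell,q}\ne0$.

\begin{theorem}
\label{thm:main}
Under (A1)--(A3) and either payment constraint,
\[
\OPT(\delta)=(K+o(1))\,\delta^{2/3}\qquad\text{as }\delta\to0.
\]
Moreover, for every $\eta>0$ there are smooth positive functions $\lambda_1(s),\dots,\lambda_N(s)$ with the following property. For all small $\delta$, the deterministic rule that chooses $d$ to maximize
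\begin{equation}
U_d(P(s))+\sum_\ell\frac{\delta\,\tb^\ell_d}{\delta^{2/3}\lambda_\ell(s)}\label{eq:rule}
\end{equation}
has truthful payments that meet the payment constraint and strong participation, and its cost is at most $(K+\eta)\delta^{2/3}$.
\end{theorem}

We think of $\delta^{2/3}\lambda_\ell(s)$ as the expert's local \emph{share}. For fixed forecasts, rule~\eqref{eq:rule} is a weighted VCG rule, or affine maximizer~\cite{roberts}. But each expert can move everyone's weight through her forecast, and the payments must account for this.

The proof also gives the tradeoff between payment and accuracy at fixed stakes.

\begin{corollary}
\label{cor:budget}
Fix $\delta=1$. As $B\to\infty$, the infimum of $\Loss$ over truthful mechanisms that meet the payment constraint and have $\Pay\le B$ is $\big(\tfrac{4}{27}K^3+o(1)\big)/B^2$.
\end{corollary}

\section{Upper and Lower Bounds}
\label{sec:proof}

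Put $c=\delta^{-1/3}$. The cost divided by $\delta^{2/3}$ is
\[
c^2\,\Loss+\Pay/c,
\]
and we must show that its infimum tends to $K$ as $c\to\infty$.

\subsection{Share Schedules}

We first replace the functions in~\eqref{eq:K} by more regular ones.

\begin{defn}
A \emph{plan} is a pair $(G,\lambda)$ of functions on $A$ such that:
\begin{itemize}
\item[(a)] $G$ is the maximum of finitely many functions $t\cdot p$ and is nonnegative on $\Delta$; under limited liability, each such $t$ is nonnegative;
\item[(b)] $\lambda$ is smooth, positive, and constant outside a compact set;
\item[(c)] $\lambda\le k_G$ almost everywhere on each $D_{ij}$.
\end{itemize}
Its value is $\Phi_{\ell,q}(G,\lambda)=\E[G(P)\mid q]+\int\lambda^{-2}\,d\mu_{\ell,q}$.
\end{defn}

Plans form a convex set, and $\Phi_{\ell,q}$ is convex on it.

\begin{lemma}
\label{lem:plans}
(i) $K_\ell(q)$ is the infimum of $\Phi_{\ell,q}$ over plans. It suffices to use plans with $G=G_0+\eta U$, where $\eta>0$ and $G_0$ satisfies (a).

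(ii) For every $\eta>0$ there are plans $(G_{\ell,q},\lambda_{\ell,q})$ with
\[
\sum_\ell\E\,\Phi_{\ell,q}(G_{\ell,q},\lambda_{\ell,q})\le K+\eta,
\]
each of which is a convex combination of finitely many fixed plans, with coefficients smooth in $q$.
\end{lemma}

\begin{proof}
(i) Write $\mu=\mu_{\ell,q}$. By (c), every plan has value at least $K_\ell(q)$.

Conversely, let $G$ be admissible with finite objective in~\eqref{eq:K}. The function $G_1=G+\eta Q$ is admissible and has the same kinks. By Lusin's theorem there is a compact set $C$ of regular boundary points on which $k_G$ is continuous and whose complement has $\mu$-measure at most $\eta^3$. Take a finite $\veps$-dense set $Y\subseteq C$. Let $G_0(p)$ be the maximum of $0$ and of $t\cdot p$, as $t$ ranges over the endpoints of the segments~\eqref{eq:segment} for $G_1$ at points of $Y$. Then $G_0$ satisfies (a), and $G_0\le G_1$ on $\Omega_q$.

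There is a constant $L$, independent of $Y$, such that an endpoint $t$ at $y'\in Y$ satisfies
\[
G_1(y)-L\|y-y'\|\ \le\ t\cdot y\ \le\ G_1(y)-\eta\|y-y'\|^2\qquad(y\in C).
\]
Also $G_1\ge2\eta$. So for small $\veps$, the maximum defining $G_0(y)$ is attained by an endpoint at some $y'$ with $\|y-y'\|^2\le L\veps/\eta$. The parts of $C$ on different boundaries are disjoint compact sets. Hence, for small $\veps$, $y'$ lies on the same boundary as $y$, and $k_G(y')\ge k_G(y)-\eta$. Both endpoints at $y'$ then take the same value at $y$. It follows that $k_{G_0}\ge k_G-\eta$ on $C$, and so
\[
\int\frac{d\mu}{(k_{G_0}+\eta)^2}\le\int\frac{d\mu}{k_G^2}+\eta,
\qquad \E[G_0+\eta U\mid q]\le\E[G\mid q]+O(\eta).
\]
Finally, $k_{G_0}$ is constant on each of finitely many relatively open sets that cover almost all of the boundaries. Using bump functions, we can write it as an almost everywhere limit of smooth, compactly supported functions $h\ge0$ with $h\le k_{G_0}$ on the boundaries. Each $(G_0+\eta U,\,h+\eta)$ is a plan. Apply dominated convergence and let $\eta\to0$.

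(ii) Under the uniform distance on $\overline\Delta$, the set of plans is separable and each $\Phi_{\ell,q}$ is continuous. So one countable family of plans gives the infimum for all $q$. In particular, $K_\ell$ is measurable. The value of each plan is bounded in $q$, so by dominated convergence the best of finitely many plans is nearly optimal in expectation. Partition the values of $q$ according to which of these plans is best, and mollify the indicator functions of the partition. Convexity of $\Phi_{\ell,q}$ and dominated convergence complete the proof.
\end{proof}

Next we compute the effect of a small perturbation of DM's objective.

\begin{lemma}
\label{lem:layer}
Let $\theta_\ell(s)$ be bounded and continuous. Put
\[
\varphi=\sum_\ell\theta_\ell\tb^\ell,\qquad \Theta=\sum_\ell\E\int\theta_\ell^2\,d\mu_{\ell,q}.
\]
If $d_c$ maximizes $U_d(P)+\varphi_d/c$, then as $c\to\infty$,
\[
c^2\,\E[U-U_{d_c}]\to\Theta
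\qquad\text{and}\qquad
c^2\,\E\big[\max_d(U_d+\varphi_d/c)-U\big]\to\Theta.
\]
\end{lemma}

\begin{proof}
For any $\ell$, the hypersurface $\{s\in\Delta^N:a_{ij}\cdot P(s)=0\}$ is smoothly parametrized by $(q,y)=(s_{-\ell},P(s))$. The measure $\Pr(dq)f_q(y)\,dy$ on it does not depend on $\ell$. Indeed, by the coarea formula it is surface measure times the density of $s$, divided by the norm of the gradient of $a_{ij}\cdot P$.

We use $\ell=1$. For almost every $q$, the set $H_{ij}\cap\partial\Omega_q$ is $dy$-null. If $N=1$, this holds because $H_{ij}$ passes through the open convex set $S_1$, by (A3). If $N\ge2$, the parametrization with $\ell=2$ shows that $\{s_1\in\partial S_1\}$ is null in the hypersurface.

Since $\E[\varphi\mid s]=0$, we may subtract $\varphi_{\pi(P)}/c$ inside the second expectation. Both integrands are then $O(1/c)$, and both vanish when $d_c=\pi(P)$. Consider the event $\{d_c,\pi(P)\}=\{i,j\}$. On it, $P=y+(\zeta/c)e_{ij}$ with $\zeta$ bounded. For almost every $(q,y)$ with $y\notin D_{ij}\cap\Omega_q$, either $y\notin\overline{\Omega_q}$ or neither $i$ nor $j$ is optimal at $y$. Such points contribute nothing for large $c$.

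For $y\in D_{ij}\cap\Omega_q$, let $Z=\varphi_j-\varphi_i$ at $y$. In the limit, the event says that $\zeta$ lies between $0$ and $-Z$. There the two integrands, multiplied by $c$, tend to $|\zeta|$ and $|Z|-|\zeta|$. Each has integral $Z^2/2$ in $\zeta$. By independence of the tastes,
\[
\E[Z^2\mid s]=\sum_\ell\theta_\ell^2\,\mathrm{Var}(\beta^\ell_j-\beta^\ell_i\mid s).
\]
Since $dp=dy\,d\zeta/c$, dominated convergence gives both limits.
\end{proof}

\subsection{A Truthful Mechanism}

We would like to give an expert the expected score $G$, less a share $\lambda$ of DM's regret $U-U_d$. When $\lambda$ varies, this function need not be convex, and so need not come from a scoring rule. We repair it at small cost, by truncating the regret and adding curvature across the boundaries.

Fix a smooth, concave, nondecreasing $\psi$ that equals the identity on $(-\infty,1]$ and is constant on $[2,\infty)$. For $r>0$, let $\psi_r(w)=r\psi(w/r)$ and $U^r=r\log\sum_d\exp(U_d/r)$.

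\begin{lemma}
\label{lem:convex}
Let $(G,\lambda)$ be a plan and let $\eta>0$. For all small $r$ and all $d$, the function
\[
F_d=G+\eta(U^r+Q)-\lambda\,\psi_r(U-U_d)
\]
is $\eta$-strongly convex on $A$, and $F_d\ge\eta$ on $\overline\Delta$. Under limited liability, its supporting vectors on $\overline\Delta$ have all entries at least $\eta/2$.
\end{lemma}

\begin{proof}
By continuity it suffices to check strong convexity along almost every line. Let $v$ be the unit direction of such a line, on which $F_d$ is piecewise smooth. Where the line crosses $D_{ij}$, the slope of $G$ jumps by $k_G|a_{ij}\cdot v|$, by~\eqref{eq:segment}. The slope of $\lambda\psi_r(U-U_d)$ jumps by at most $\lambda|a_{ij}\cdot v|$. So the net jump is nonnegative. All other jumps come from $G$ and are nonnegative too.

Now consider a smooth point at which $i$ is optimal, and put $a=u_i-u_d$. The second derivative of $-\lambda\psi_r(a\cdot p)$ along $v$ is at least
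\[
-Lr-L\,|a\cdot v|\,\mathbf 1\{a\cdot p<2r\},
\]
where $L$ depends only on $\lambda$. The second derivative of $U^r$ is $1/r$ times the variance of $u_j\cdot v$, when $j$ has probability proportional to $\exp(U_j/r)$. If $a\cdot p<2r$, then $i$ and $d$ have probabilities at least $1/n$ and $1/(8n)$. The variance is then at least $(a\cdot v)^2/(8n^2)$. Minimizing over $|a\cdot v|$, we find that the second derivative of $F_d$ is at least
\[
2\eta-Lr-2n^2L^2r/\eta.
\]
This exceeds $\eta$ for small $r$.

As $r\to0$, $F_d$ converges uniformly to $G+\eta(U+Q)$. This limit is at least $2\eta$ on $\overline\Delta$. Under limited liability, its supporting vectors there have entries at least $\eta$. The remaining claims follow from (F2) and compactness.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take the plans of Lemma~\ref{lem:plans}(ii). Put $\lambda_\ell(s)=\lambda_{\ell,s_{-\ell}}(P(s))$ and $\varphi=\sum_\ell\tb^\ell/\lambda_\ell$. Let $F^{\ell,q}_d$ be given by Lemma~\ref{lem:convex}. A single $r$ works for all $\ell$ and $q$, because $F_d$ is affine in the plan and only finitely many plans are mixed.

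Rule~\eqref{eq:rule} maximizes $-c(U-U_d)+\varphi_d$. Once $cr>2\sup|\varphi_d|$, it also maximizes
\begin{equation}
-c\,\psi_r(U-U_d)+\varphi_d,\label{eq:index}
\end{equation}
since a decision with $U-U_d\ge r$ loses to $\pi(P)$ under both criteria.

Fix the reports of the experts other than $\ell$. For $p\in\Omega_q$, define
\[
T_d(p)=c\,F^{\ell,q}_d(p)-\E[\beta^\ell_d\mid s]+\lambda_\ell(s)\sum_{\ell'\ne\ell}\frac{\tb^{\ell'}_d}{\lambda_{\ell'}(s)},
\]
where $s$ is the profile with $s_{-\ell}=q$ and $P(s)=p$. This function does not involve $\omega_\ell$. The last two terms and their first two derivatives in $p$ are uniformly bounded. So for large $c$, $T_d$ is convex on $\Omega_q$.

If the reports yield pooled forecast $p'$ and decision $d$, let $t^\ell$ be a measurably chosen vector supporting $T_d$ at $p'$. An expert whose true pooled forecast is $p$ obtains from this report at most
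\[
T_d(p)+\beta^\ell_d
=c\,\big(G_{\ell,q}+\eta U^r+\eta Q\big)(p)+\lambda_\ell\,\big[-c\,\psi_r(U-U_d)+\varphi_d\big],
\]
where the right side is evaluated at the true types. Honesty attains this bound at a decision that maximizes~\eqref{eq:index}. So the mechanism is truthful.

Each honest expected payment is at least $c\eta-O(1)$. For large $c$ this gives weak and strong participation. Under limited liability, the entries of $t^\ell$ are at least $c\eta/2-O(1)$, and hence nonnegative. Finally,
\[
\Pay/c\le\sum_\ell\E\,G_{\ell,q}(P)+O(\eta)+o(1),
\qquad
c^2\,\Loss\to\sum_\ell\E\int\lambda_{\ell,q}^{-2}\,d\mu_{\ell,q},
\]
the latter by Lemma~\ref{lem:layer}. The sum is at most $K+O(\eta)+o(1)$, where the implied constant depends only on $N$ and the $u_d$. Rescaling $\eta$ gives the claim.
\end{proof}

\subsection{A Matching Lower Bound}

Fix $\ell$ and the types of the other experts. We drop the index $\ell$ and write her type as $(p,\omega)$. Until the end of Proposition~\ref{prop:influence}, expectations are conditional on the other types.

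Take two types with the same forecast and tastes $\omega,\hat\omega$, and use hats for quantities belonging to $\hat\omega$. Adding their incentive constraints gives the usual monotonicity condition~\cite{rochet},
\[
I:=(\sigma-\hat\sigma)\cdot(\beta-\hat\beta)\ge0.
\]
Drawing the two tastes independently, we obtain
\begin{equation}
\E[\sigma\cdot\tb\mid p]=\tfrac12\,\E[I\mid p]\ge0.\label{eq:influence}
\end{equation}
This quantity measures how far the decision follows the expert's private stake. The next result shows that accurate decisions force it to be large.

\begin{proposition}
\label{prop:influence}
Take truthful mechanisms meeting the payment constraint, indexed by a sequence $c\to\infty$. Suppose that $\E[t_c\cdot p]=O(c)$, and that $\sigma_c(p,\omega)$ tends to the point mass at $\pi(p)$ for almost every $(p,\omega)$. Then there are an admissible $G$ on $\Omega_q$ and a subsequence along which:
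\begin{itemize}
\item[(a)] $t_c(p,\omega)/c$ tends to the supporting vector of $G$ wherever $G$ is differentiable, and $\liminf\E[t_c\cdot p]/c\ge\E\,G$;
\item[(b)] for every bounded, continuous, positive $\theta(p)$,
\[
\liminf\ c\,\E[\theta\,\sigma_c\cdot\tb]\ \ge\ 2\int\frac{\theta}{k_G}\,d\mu_{\ell,q}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) By (A2) there is an $M$ such that every $\beta_d(p,\omega)+M\|p\|^2$ is convex in $p$. Add $M\|p\|^2$ to the expert's utility, where $p$ is her true pooled forecast. This changes no incentives. Her utility from any fixed report is now convex and differentiable in $p$. Her honest utility $V_c(p,\omega)$ is the maximum of these functions, so it is convex. It is supported at $p$ by a vector $t_c(p,\omega)+O(1)$. Since each taste can imitate any other, $V_c(p,\omega)-V_c(p,\hat\omega)=O(1)$ uniformly.

The payment constraint and the bound on payments show that $V_c(\cdot,\omega)/c$ is bounded in $L^1$ on compact sets. By (F1), along a subsequence it converges locally uniformly to a convex $G\ge0$, which is the same for every $\omega$. By (F2), $t_c/c$ converges as claimed. Under limited liability, (F3) then shows that $G$ is admissible. Fatou's lemma gives the inequality for payments.

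(b) Fix $y\in D_{ij}\cap\Omega_q$ and two tastes $\omega,\hat\omega$. Restrict all functions to a short segment $p=y+ze_{ij}$ inside $O_{ij}\cap\Omega_q$. By Fubini's theorem, for almost every choice of $(y,\omega,\hat\omega)$, both $\sigma_c(z)$ and $\hat\sigma_c(z)$ converge to the optimal decision for almost every $z$. Put
\[
g(z)=G(y+ze_{ij}),\qquad \Gamma=\beta-\hat\beta,\qquad
w(z)=\begin{cases}\Gamma_i(z)&z<0,\\ \Gamma_j(z)&z>0.\end{cases}
\]
The function $w$ has a jump $Z=\Gamma_j(0)-\Gamma_i(0)$ at zero. We write $w'$ for its derivative elsewhere.

Type $(z,\omega)$ can imitate $(z+h,\hat\omega)$, and conversely. The utility of a fixed report lies above its tangent. Hence, for each small $h$ and almost every $z$,
\begin{align*}
V_c(z)&\ge\hat V_c(z+h)-h\hat V_c'(z+h)+\hat\sigma_c(z+h)\cdot\Gamma(z),\\
\hat V_c(z+h)&\ge V_c(z)+hV_c'(z)-\sigma_c(z)\cdot\Gamma(z+h).
\end{align*}
With $h=0$, these place $V_c-\hat V_c$ between $\hat\sigma_c\cdot\Gamma$ and $\sigma_c\cdot\Gamma$. Thus $V_c-\hat V_c\to w$ boundedly almost everywhere. For general $h$, their sum is
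\begin{equation}
\hat\sigma_c(z+h)\cdot\Gamma(z)-\sigma_c(z)\cdot\Gamma(z+h)\ \le\ h\big(\hat V_c'(z+h)-V_c'(z)\big).\label{eq:shift}
\end{equation}

Fix $\xi\in\R$ and set $h=\xi/c$. Let $\chi$ be smooth and supported near zero, with $0\le\chi\le1$ and $\chi(0)=1$. Multiply~\eqref{eq:shift} by $c\chi(z)$ and integrate. On the left, shift the variable in the first term and expand $\chi$ and $\Gamma$ to first order in $h$. The result is
\[
-c\int\chi I_c-\xi\int\hat\sigma_c\cdot(\chi\Gamma)'-\xi\int\chi\,\sigma_c\cdot\Gamma'+o(1)
=-c\int\chi I_c-\xi\int(\chi'w+2\chi w')+o(1).
\]
On the right, integrate by parts. By (F2), $\hat V_c(z+h)-\hat V_c(z)\to\xi g'(z)$ boundedly almost everywhere. So the right side is
\[
-\xi\int\chi'(z)\big(\hat V_c(z+h)-V_c(z)\big)\,dz
\ \longrightarrow\ \xi^2\int\chi\,dg'+\xi\int\chi'w.
\]
Since $\int(\chi'w+\chi w')=-Z$, we conclude that
\[
\liminf\ c\int\chi I_c\ \ge\ 2\xi Z-\xi^2\int\chi\,dg'.
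\]
As the support of $\chi$ shrinks, the last integral tends to $k_G(y)$. Recall that $I_c\ge0$ and that $\theta f_q$ is continuous. Maximizing over $\xi$ therefore gives
\begin{equation}
\liminf\ c\int\theta f_q\,I_c\,dz\ \ge\ \theta(y)f_q(y)\,\frac{Z^2}{k_G(y)}.\label{eq:line}
\end{equation}
Here the integral is over the part of the line in $O_{ij}\cap\Omega_q$, and $0/0$ is read as $0$.

The sets $O_{ij}$ are disjoint. For independent tastes, $\E Z^2=2\,\mathrm{Var}(\beta_j-\beta_i\mid y)$. Integrate~\eqref{eq:line} over $y$ and the two tastes, and sum over the boundaries. Fatou's lemma and~\eqref{eq:influence} give (b).
\end{proof}

It remains to convert influence into loss, for all experts at once. We use the nearly optimal shares as multipliers.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take any sequence of mechanisms, with $c\to\infty$, along which $c^2\Loss+\Pay/c$ has a finite limit. Then $\Loss\to0$. Ties have probability zero, so along a subsequence $\sigma_c$ tends almost surely to the point mass at $\pi(P)$.

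Fix $\eta\in(0,1/4]$ and take the plans of Lemma~\ref{lem:plans}(ii). Let $\theta_\ell=1/\lambda_\ell$ and $\varphi=\sum_\ell\theta_\ell\tb^\ell$. Every lottery satisfies
\[
\sum_d\sigma_d(U_d+\varphi_d/c)\le\max_d(U_d+\varphi_d/c).
\]
Taking expectations and applying Lemma~\ref{lem:layer}, we get
\begin{equation}
c^2\Loss+\frac{\Pay}{c}\ \ge\ \sum_\ell\E\Big[\frac{t^\ell_c\cdot P}{c}+c\,\theta_\ell\,\sigma_c\cdot\tb^\ell\Big]-\sum_\ell\E\int\theta_\ell^2\,d\mu_{\ell,q}-o(1).\label{eq:dual}
\end{equation}
Condition the $\ell$th bracket on the other experts' types, and abbreviate $\theta=\theta_\ell$ and $\mu=\mu_{\ell,q}$. The conditional expectation is a sum of two nonnegative terms, by~\eqref{eq:influence}. For almost all types of the others, its lower limit is at least
\begin{equation}
\inf_{G\text{ admissible}}\Big\{\E[G\mid q]+2\int\frac{\theta}{k_G}\,d\mu\Big\}.\label{eq:linear}
\end{equation}
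Indeed, if the lower limit is finite, apply Proposition~\ref{prop:influence} to a subsequence that attains it.

We compare~\eqref{eq:linear} with $K_\ell(q)$. For $v>0$ and $0<\tau\le\frac12$,
\begin{equation}
\big(1+\tau(v-1)\big)^{-2}\le1+2\tau(1/v-1)+8\tau^2.\label{eq:elem}
\end{equation}
For $v\le2$ this follows from $1-v\le1/v-1$ and the bound $(1+w)^{-2}\le1-2w+8w^2$, valid for $w\ge-\frac12$. For $v>2$ the left side is at most $(1+\tau)^{-2}\le1-2\tau+8\tau^2$.

Let $\Phi$ be the value of the chosen plan at $(\ell,q)$, and let $G$ have finite objective in~\eqref{eq:linear}. The function $(1-\tau)G_{\ell,q}+\tau G$ is admissible. Its kink is at least $\lambda_\ell(1+\tau(v-1))$ with $v=\theta k_G$. Substituting it in~\eqref{eq:K} and using~\eqref{eq:elem},
\[
K_\ell(q)\ \le\ \Phi+\tau\Big(\E[G\mid q]+2\int\frac{\theta}{k_G}\,d\mu-\int\theta^2\,d\mu-\Phi\Big)+8\tau^2\Phi.
\]
So~\eqref{eq:linear} is at least
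\[
\int\theta^2\,d\mu+\Phi-\frac{\Phi-K_\ell(q)}{\tau}-8\tau\Phi.
\]
Now apply Fatou's lemma in~\eqref{eq:dual}. Since $K\le\sum_\ell\E\Phi\le K+\eta$, the limit of the left side is at least $K-\eta/\tau-8\tau(K+\eta)$. Take $\tau=\sqrt\eta$ and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
The lower bound is trivial if $K=0$. Otherwise take $c=3B/(2K)$. Then $\Pay\le B$ implies $c^2\Loss\ge K/3-o(1)$, which is the claimed bound.

Conversely, our mechanisms have $\Pay\le\alpha c$ and $c^2\Loss\le\gamma$ for all large $c$, where $\alpha,\gamma>0$ and $\alpha+\gamma\le K+\eta$. Take $c=B/\alpha$, and use $\alpha^2\gamma\le\frac4{27}(\alpha+\gamma)^3$.
\end{proof}

\section{Explicit Solutions}
\label{sec:explicit}

\subsection{One Expert}

Boutilier mentions that a DM with a prior over utilities could insert the mean into a compensation rule, although the expert will then sometimes lie. With the right cost function, no mechanism does better at leading order.

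\begin{theorem}
\label{thm:one}
Let $N=1$, and suppose that $b$ does not depend on the forecast. For every $\eta>0$ there are a piecewise linear $G$ and a constant $M$ with the following property. For all small $\delta$, the compensation rule with policy $\pi$, cost function $\delta^{2/3}G+\delta M$ and estimate $\delta\,\E b$ meets the payment constraint and costs at most $(K+\eta)\delta^{2/3}$, for every best response of the expert.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:plans}(i), choose a polyhedral $G=G_0+\eta'U$ whose objective in~\eqref{eq:K} is less than $K+\eta$. Call the maximal open subsets of $\Delta$ on which $G$ is linear \emph{cells}. Each cell has one supporting vector $t$ and one optimal decision $d$. A report on the edge of a cell is treated as a report in an adjacent cell. The expert thus picks a pair $(t,d)$ from a finite list to maximize $c\,t\cdot p+\tb_d$.

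Her expected payment, in units of $\delta$, is $cG(p)+M+O(1)$, and a large enough $M$ meets the payment constraint. Since $t-\eta'u_d$ supports $G_0$, we have $t\cdot p\le G(p)-\eta'(U-U_d)(p)$. So the chosen decision has regret $O(1/c)$.

Almost every $y\in D_{ij}\cap\Delta$ touches exactly two cells, whose vectors differ by $k_G(y)a_{ij}$. Near $y$ and for large $c$, the expert chooses between these two. She does so according to the sign of $z+(\tb_j-\tb_i)/(c\,k_G(y))$. The calculation in Lemma~\ref{lem:layer} applies with $Z=(\tb_j-\tb_i)/k_G(y)$, and gives $c^2\Loss\to\int k_G^{-2}\,d\mu$.
\end{proof}

\begin{remark}
The kinks matter. In the same setting, let $K>0$. Suppose that DM instead uses a multiple $\delta cG$ of a fixed convex $G\ge0$ with bounded second derivatives and $\E G>0$, such as the quadratic score. Near some boundary point, a positive fraction of tastes have $\tb_j-\tb_i$ bounded below by a positive constant. Crossing the boundary from distance $|z|$ costs such an expert $O(cz^2)$. She therefore avoids the correct decision throughout a layer of width of order $\min(1,c^{-1/2})$. The loss is at least of order $\min(1,1/c)$, while $\Pay\ge c\,\E G-O(1)$. So the cost is at least of order $\delta^{1/2}$, however $c$ is chosen.
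\end{remark}

\subsection{Two Decisions or Two Outcomes}

We return to $N$ experts. Fix $\ell$ and $q$. For a boundary with vector $a=a_{ij}$, let $a^+$ and $a^-$ be the entrywise positive and negative parts of $a$. Put $\rho_{ij}=2\mu_{\ell,q}(D_{ij})$ and
\[
R_{ij}=\begin{cases}
\E\big[\max(a^+\cdot P,\ a^-\cdot P)\mid q\big]&\text{under limited liability,}\\[2pt]
\min\big\{\E[(a\cdot P)_+\mid q],\ \E[(-a\cdot P)_+\mid q]\big\}&\text{under weak participation.}
\end{cases}
\]

\begin{theorem}
\label{thm:closed}
Suppose that $m=2$, or that $n=2$ and liability is limited. Then
\[
K_\ell(q)=\tfrac32\sum_{i<j}R_{ij}^{2/3}\rho_{ij}^{1/3}.
\]
The infimum is attained by a piecewise linear function with the constant kink $(\rho_{ij}/R_{ij})^{1/3}$ on each boundary that meets $\Omega_q$.
\end{theorem}

\begin{proof}
Consider only boundaries that meet $\Omega_q$. Let $\bar p=\E[P\mid q]$, which lies in $\Omega_q$. Under limited liability, let $G_{ij}(p)=\max(a^+\cdot p,a^-\cdot p)$. Under weak participation, let $G_{ij}(p)=(\pm a\cdot p)_+$, with the sign chosen so that $G_{ij}(\bar p)=0$. In either case $G_{ij}$ is admissible, has unit kink on $D_{ij}$, and has mean $R_{ij}$.

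Let $G$ be admissible, and let $k_{ij}$ be the supremum of its kink over the regular points of $D_{ij}\cap\Omega_q$. We claim that $\E[G\mid q]\ge\sum k_{ij}R_{ij}$.

Suppose that $n=2$ and liability is limited. At a regular point with kink $k$, both $t$ and $t+ka$ in~\eqref{eq:segment} are nonnegative. So $t\ge ka^-$ and $t+ka\ge ka^+$. This gives $G\ge kG_{12}$ on all of $\Omega_q$.

Suppose that $m=2$ and liability is limited. As $p_1$ increases, the first entry of the supporting vector is nondecreasing and the second is nonincreasing. At $D_{ij}$ they jump by $k_{ij}|a_1|$ and $-k_{ij}|a_2|$. Both stay nonnegative. So the first entry is at least the sum of its past jumps, and the second is at least the total size of its future jumps. Hence $G\ge\sum k_{ij}G_{ij}$.

Suppose that $m=2$ under weak participation. Then $G-\sum k_{ij}G_{ij}$ is convex, and it is nonnegative at $\bar p$. Jensen's inequality shows that its mean is nonnegative. This proves the claim.

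The objective in~\eqref{eq:K} is therefore at least $\sum\big(k_{ij}R_{ij}+\rho_{ij}/(2k_{ij}^2)\big)$, with equality for $G=\sum k_{ij}G_{ij}$. Minimize each term.
\end{proof}

For a yes-or-no decision under limited liability, an expert's share thus depends only on the \emph{other} forecasts. It grows as the cube root of her density of being pivotal, weighted by the variance of her stake. The step that replaces a menu by its steepest contract has a counterpart in Gottlieb and Moreira~\cite{gottlieb}. V-shaped scores are also optimal for rewarding effort~\cite{li}.

For example, let the new transit line gain $1$ if demand is high and lose $1$ otherwise. Let a single planner's forecast be uniform, and let her stake in the line be independent of it and of demand, with variance $v\delta^2$. Then $\rho=v/2$, and $R=1/4$ under weak participation. Her asymptotically optimal share is $(2v\delta^2)^{1/3}$, and $K=\frac32(v/32)^{1/3}$. These values hold for every bounded distribution of the stake.

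\subsection{Conditional Forecasts}

In a decision market, only the result of the chosen decision is observed~\cite{othman,chen}. Let $Y\subset[0,\infty)$ be a finite set of at least two profit levels, with $0\in Y$. Take $X=Y^n$ and $u_{d,x}=x_d$. A mechanism is \emph{conditional} if, after taking decision $d$, it pays an amount $\delta\,C_d(x_d)\ge0$ that depends only on the report and on $x_d$. Then $t_x=\sum_d\sigma_dC_d(x_d)$. Such a mechanism may still try inferior decisions at random in order to check forecasts about them.

\begin{theorem}
\label{thm:conditional}
Let $N=1$ and $S_1=\Delta$. Suppose that $b$ does not depend on the forecast, and that $b_{d,x}$ depends on $x$ only through $x_d$. Suppose that $\rho=\sum_{i<j}\rho_{ij}>0$. Let payments be capped at $\kappa(\delta)$, where $\kappa(\delta)\to0$ and $\kappa(\delta)/\delta^{2/3}\to\infty$. Then the least cost of a truthful conditional mechanism is
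\[
\Big(\tfrac32(\E U)^{2/3}\rho^{1/3}+o(1)\Big)\delta^{2/3}.
\]
It is attained by letting the expert choose the decision and paying her the share $(\rho\,\delta^2/\E U)^{1/3}$ of realized profit, minus $\delta\,\E b_{d,x}$, plus a constant of order $\delta$.
\end{theorem}

\begin{proof}
The proposed contract is conditional and respects the cap for small $\delta$. Its cost follows from the proof of Theorem~\ref{thm:one}, with $G=(\rho/\E U)^{1/3}U$.

Conversely, take conditional mechanisms along which $c^2\Loss+\Pay/c$ has a finite limit. Pass to a subsequence to which Proposition~\ref{prop:influence} applies, under limited liability, and let $G$ be the limit. Consider a compact subset of the region where $d$ is uniquely optimal. On it, other decisions are taken with probability $O(c^{-2})$, and $C_j\le\kappa/\delta=o(c^3)$. So $\sum_{j\ne d}\sigma_jC_j/c\to0$ in $L^1$ there. By Proposition~\ref{prop:influence}(a), the supporting vector of $G$ depends only on $x_d$ almost everywhere in the region. The region is convex, so on it $G=G_d(p_d)$, where $p_d$ is the marginal of $x_d$. By continuity this also holds on its closure in $\Delta$.

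The next step follows an idea of Oesterheld and Conitzer~\cite{oesterheld}. Take $i\ne j$ and two full-support distributions on $Y$ with the same mean. They are the marginals $p_i,p_j$ of a product distribution in $D_{ij}\cap\Delta$. So $G_i(p_i)=G_j(p_j)$. It follows that $G=g(U)$ for a single function $g$ on $(0,\max Y)$, and $g$ is convex because $G$ is.

Where $g$ is differentiable at $w=U_d(p)$ and $d$ is uniquely optimal, the supporting vector is $g(w)+g'(w)(x_d-w)$. It is nonnegative at $x_d=0$. By convexity, $g(w')\ge g'(w)w'$ for all $w'$. Thus $G\ge kU$, where $k=\sup g'$. By symmetry, $U(y+ze_{ij})=U(y)+|z|/2$ near $y\in D_{ij}$. Hence $k_G\le k$.

Apply~\eqref{eq:dual} and Proposition~\ref{prop:influence} with the constant $\theta=(\E U/\rho)^{1/3}$. The limiting value of $c^2\Loss+\Pay/c$ is at least
\[
k\,\E U+\frac{\theta\rho}{k}-\frac{\theta^2\rho}{2}
\ \ge\ 2\sqrt{\theta\rho\,\E U}-\frac{\theta^2\rho}{2}
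\ =\ \tfrac32(\E U)^{2/3}\rho^{1/3}.\qedhere
\]
\end{proof}

Linear contracts are known to be nearly optimal in a moral hazard model with small effort costs~\cite{diamond}, and optimal in the worst case over unknown technologies~\cite{carroll}. In Theorem~\ref{thm:conditional} they emerge although DM knows the prior, observes the decision, and may screen the expert with randomized menus.

\section{Concluding Remarks}
\label{sec:conclude}

We have determined the leading-order cost of taking advice from experts whose stakes are private, and a mechanism that approaches it. At this order the design problem reduces to choosing, for each expert, the kinks of a convex function along DM's decision boundaries. DM needs to know only the conditional means and variances of the stakes, and a bound on their size.

Several questions remain. Our results are asymptotic and give no rate of convergence. They do not rule out gains from randomizing, or from discarding decisions, when stakes are large or when $n$ or $N$ grows as $\delta$ shrinks. With several experts we require ex post truthfulness, and Bayesian truthfulness might permit a smaller constant. Correlated stakes might let DM learn one expert's interest from another's report. Finally, program~\eqref{eq:K} is convex but infinite-dimensional. Outside the cases of Theorem~\ref{thm:closed}, we do not know whether it can be approximated in time polynomial in $m$ and $n$.

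\end{document}
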